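# Energy Fluctuations Limit Linear Preprocessing in Single-Layer KANs for Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Wang and Wang trace the poor conditioning of Kolmogorov–Arnold Networks (KANs) on time series to autocorrelation, and propose decorrelating the inputs with the Discrete Cosine Transform (DCT). We ask how far any linear preprocessing can go. We study the exact population Hessian of a single-layer spline KAN as the window length $p$ grows. The splines have degree at least two and knots in a fixed interval, each edge basis is orthonormalized, and the constant mode is removed. For sign-symmetric series satisfying moment and small-ball conditions, the best worst-case condition number depends only on the normalized variance $\theta$ of the whitened window's energy. It equals $4(1-\theta)$ for $\theta\le1/2$ and $\max(\theta,1/\theta)$ otherwise, whatever the grid size. The lower bound holds for every autoregressive autocorrelation and against all invertible linear maps. Below $\theta=1/2$, decorrelation is strictly suboptimal. On our example with $\theta=0$, the DCT gives a condition number of order at least $p$, while a map that creates correlation $1/2$ within triples of inputs attains the limit $4$.

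## I. Introduction

In time series forecasting (TSF), a KAN [2] receives a window of $p$ lagged observations. For independent inputs, the Hessian of a single-layer KAN has an effective condition number that does not grow with the spline grid [3]. Lagged observations are dependent, however. Zeng, Wang and Wang [1] treat this case under a closure approximation, which makes the Hessian a function of the autocorrelation matrix $R$. They obtain the bound $\kappa_{\rm TSF}\le pC_k/\lambda_{\min}(R)$, where $C_k$ is the condition number of the spline Gram matrix. They then apply the DCT to bring $R$ close to the identity.

Under that approximation, whitening is as good as independence, and nothing can improve on it. This paper asks what the best linear preprocessing achieves for the exact Hessian.

The obstruction is the energy of the window. After any whitening, the sum of the squared inputs is the same random variable, and a KAN can represent it. If it fluctuates too little or too much, the Hessian has a small or a large eigenvalue. A small eigenvalue can be lifted by correlating the inputs, at the price of spreading the linear part of the spectrum. We solve this trade-off in the worst case.

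Our contributions, all for single-layer KANs and long windows, are the following.

- **A lower bound against all linear maps.** For every autoregressive autocorrelation we construct a stationary series on which no invertible linear map beats the value in the abstract by more than $\varepsilon$. The map may depend on the whole law of the series and on the grid.
- **A matching construction.** A random rotation followed by mixing in small blocks attains that value for every symmetric series satisfying Assumption 1. The series need not be Gaussian or linear.
- **The optimal value of the quantity studied in [1].** Under Assumption 1 alone, such a map gives $\kappa_{\rm TSF}\le(1+\varepsilon)p$ in orthonormal edge bases, and $p$ is the least possible value. On one of our examples the DCT gives order at least $p^2$.

## II. Background

### A. KANs

A single-layer KAN with one output computes $\sum_{j=1}^pf_j(Y_j)$ from inputs $Y_1,\dots,Y_p$. As in [1], [3], we omit the SiLU term. Fix a degree $k\ge2$ and a number $L\ge1$. Each $f_j$ is a spline of degree $k$ on $\mathbb R$ whose knots lie in $[-L,L]$, with the two outer pieces continued as polynomials. A *grid* is any choice of finitely many such knots for each edge. Every grid represents all quadratic polynomials.

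### B. Spectral Bias and Nonlinear Correlation

For squared loss, gradient flow reduces each error mode at a rate equal to its Hessian eigenvalue. The spread of the eigenvalues is the measure of spectral bias used in [1], [3]. Small eigenvalues caused by dependence are known in statistics as concurvity [4].

The closest exact result is due to Guo and Zhang [5]. For pairwise Gaussian inputs, and for nested sums of i.i.d. variables, they show that the extreme nonlinear eigenvalues equal those of the correlation matrix. In particular, whitening is optimal for Gaussian data. For linear adaptive filters, the effect of the DCT was analyzed by Beaufays [6]. A fourth-cumulant correction, related to one that appears below, is known in the variance of nonlinear functionals of the periodogram [7]. These works do not optimize the nonlinear condition number over linear maps.

Our upper bound builds on the theory of random projections. Averaging a squared characteristic function over directions is a device used by Diaconis and Freedman [8]. Bobkov, Chistyakov and Götze [9] show that, for symmetric vectors satisfying the case $n=2$ of condition (A) below, a random marginal is on average within Kolmogorov distance $O(\log p/p)$ of the normal law. A row of our Hessian has $p$ blocks, so we need bivariate densities to accuracy $o(1/p)$. Appendix C supplies this.

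## III. Optimal Linear Preprocessing for KANs

### A. Problem Setup and Notation

Let $X\in\mathbb R^p$ be a centered, standardized window with correlation matrix $R\succ0$, and let $W=R^{-1/2}X$. We call $X$ *symmetric* if $-X$ has the same law.

A *front end* is an invertible matrix $A$, scaled so that the coordinates of $Y=AX$ have unit variance. Write
$$\Sigma=ARA^\top,\qquad v=\tfrac1p\|\Sigma-I\|_F^2 .$$
For a given grid, let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of
$$\frac{\operatorname{Var}\sum_jf_j(Y_j)}{\sum_j\operatorname{Var}f_j(Y_j)}.\tag{1}$$
Linear $f_j$ show that the spectrum of $\Sigma$ lies in $[\lambda_-,\lambda_+]$. Moreover, $\lambda_-\le1\le\lambda_+\le p$.

Give each edge a basis that contains the constant $1$ and is orthonormal for the law of $Y_j$. The exact Hessian is then the direct sum of the $p\times p$ all-ones matrix and a matrix with extreme eigenvalues $\lambda_\pm$. Hence the effective condition number of [1], and the condition number once the intercept is fitted separately, are
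$$\kappa_{\rm TSF}=\frac p{\lambda_-},\qquad \kappa=\frac{\lambda_+}{\lambda_-}.$$
In another basis, such as B-splines, each eigenvalue is multiplied by a number between the extreme eigenvalues of the edge Gram matrices. Thus $\kappa$ isolates the effect of dependence, and it equals $1$ for independent inputs.

**Assumption 1 (Regular windows).** For each $n\ge1$ there is a constant $C_n$ such that, for all large $p$:

- (A) $\|W^\top SW-\operatorname{tr}S\|_{L^n}\le C_n\|S\|_F$ for every matrix $S$.
- (B) $\mathbb E\,(\sqrt p/|W-W'|)^n\le C_n$, where $W'$ is an independent copy of $W$.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

1. *The series is stationary, its spectral density is bounded away from zero, its cumulants of each order are absolutely summable, and $X$ has a density bounded by $C^p$.*
2. *$X$ has a log-concave density.*

*Proof.* See Appendix A. ∎

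Define the energy index $\theta_p$ and the skewness index $\gamma_p$ by
$$\theta_p=\frac{\operatorname{Var}|W|^2}{2p},\qquad m=\mathbb E\big[|W|^2W\big],\qquad \gamma_p=\frac{|m|}{\sqrt{2p}}.$$
Cauchy–Schwarz and (A) give $\gamma_p^2\le\theta_p=O(1)$. Gaussian windows have $\theta_p=1$, and symmetric windows have $\gamma_p=0$. Finally, put
$$\Psi(\theta)=\begin{cases}4(1-\theta),&0\le\theta\le1/2,\\ 1/\theta,&1/2\le\theta\le1,\\ \theta,&\theta\ge1.\end{cases}$$

### B. A Lower Bound for Every Front End

**Theorem 1.** *Fix $\theta\ge0$, $\varepsilon>0$, and the autocorrelation function of a causal stationary AR($N$) process, $N\ge0$. There is a symmetric, regular, stationary series with this autocorrelation and with $\theta_p\to\theta$ that has the following property for all large $p$, every front end and every grid. If $\|\Sigma\|\le\sqrt p$, then*
$$\lambda_+\ge\theta-\varepsilon,\qquad \lambda_-\le\theta+v+\varepsilon,\qquad \lambda_+(1-\lambda_-)\ge1-\theta-\varepsilon.\tag{2}$$
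*Whatever the value of $\|\Sigma\|$, we have $\kappa\ge\Psi(\theta)-\varepsilon$.*

*Proof.* See Appendix B. ∎

### C. A Front End That Attains the Bound

Fix a positive definite $q\times q$ correlation matrix $\Sigma_0$ all of whose rows have the same squared length $1+v_0$. Let $\Sigma$ be block diagonal, with $\lfloor p/q\rfloor$ copies of $\Sigma_0$ followed by $1\times1$ blocks equal to $1$. The *mixing front end* is
$$A=\Sigma^{1/2}VR^{-1/2},\tag{3}$$
where $V$ is a Haar-distributed orthogonal matrix. It is drawn once, and all variances are computed with $V$ fixed.

Let $H_d$ be the orthonormal Hermite polynomials. For $d\ge1$, let $c_d\in\mathbb R^p$ collect the $d$-th Hermite coefficients of $f_1,\dots,f_p$, and put $\|c\|^2=\sum_{d\ge1}|c_d|^2$. Write $u=\mathbf 1/\sqrt p$, and write $\Sigma^{\circ d}$ for the entrywise power.

**Proposition 2 (Hessian after mixing).** *Let the windows be regular. With probability tending to one over $V$, there is a unit vector $z$ such that, uniformly over all grids and all splines,*
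$$\sum_j\operatorname{Var}f_j(Y_j)=(1+o(1))\|c\|^2$$
*and*
$$\operatorname{Var}\sum_jf_j(Y_j)=\sum_{d\ge1}c_d^\top\Sigma^{\circ d}c_d+(\theta_p-1)(u^\top c_2)^2+2\gamma_p(u^\top c_2)(z^\top\Sigma^{1/2}c_1)+o(1)\|c\|^2.\tag{4}$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let the windows be regular and let $\varepsilon>0$. In each case below there is a $\Sigma_0$ for which the front end (3) has the stated property with probability tending to one, simultaneously for all grids.*

1. *Without further assumptions, $\kappa_{\rm TSF}\le(1+\varepsilon)p$.*
2. *Suppose that $\gamma_p\to0$ and $\theta_p\to\theta$. If $0<a\le1\le b$ satisfy $b\ge\theta$ and $b(1-a)\ge1-\theta$, then $\lambda_-\ge a-\varepsilon$ and $\lambda_+\le b+\varepsilon$.*
3. *Suppose that $\gamma_p\to0$ and $\theta_p\to\theta$. Then $\kappa\le\Psi(\theta)+\varepsilon$.*

*Proof.* See Appendix D. ∎

Part 2 shows that the first and third inequalities in (2) describe the whole worst-case trade-off between $\lambda_-$ and $\lambda_+$. Part 3 and Theorem 1 give the following.

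**Corollary 1.** *For every $\theta\ge0$, every autocorrelation as in Theorem 1, and any sequence of grids,*
$$\sup_{\text{series}}\ \limsup_{p\to\infty}\ \inf_A\ \kappa=\Psi(\theta).$$
*The supremum is over symmetric, regular, stationary series with that autocorrelation and with $\theta_p\to\theta$.*

### D. Discussion

The autocorrelation does not appear in $\Psi$. What remains after the best linear map is a fourth-order property of the series.

In both theorems the mode $\sum_jY_j^2$ has curvature about $\theta+v$. The number $v$ is the variance of the eigenvalues of $\Sigma$, so it can be increased only by spreading them. On the series of Theorem 1, every decorrelating front end, meaning one with $v\to0$, has $\liminf\kappa\ge1/(\theta+\varepsilon)$. Since $1/\theta>4(1-\theta)$ for $\theta<1/2$, decorrelation is worst-case optimal exactly when $\theta\ge1/2$.

Corollary 1 is a worst-case statement. A particular series may allow more, as an i.i.d. series does with $A=I$. The map (3) is dense and uses $R$. Like the DCT, it changes the class of functions that a single layer represents, and we make no claim about approximation error.

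## IV. Examples

The examples are calculations. No simulations are used.

### A. Constant Energy

Take the series of Theorem 1 with $\theta=0$. Its autocorrelation decays geometrically, and each DCT row $w$ is a sampled cosine. Hence $Rw$ differs by $O(p^{-1/2})$ in norm from $w$ times a value of the spectral density. The standardized DCT therefore has $v=O(1/p)$, and the spectrum of its $\Sigma$ stays in a fixed compact subset of $(0,\infty)$. Inequality (7) below gives $\lambda_-=O(1/p)$. Thus
$$\kappa\ge cp,\qquad\kappa_{\rm TSF}\ge cp^2$$
for the DCT, and likewise for every exact whitening. The closure approximation predicts $\kappa_{\rm TSF}=O(p)$ here.

Now put $Z=VW$, and replace each consecutive triple $(Z_1,Z_2,Z_3)$ by
$$\tfrac1{\sqrt2}\,(Z_1+Z_2,\ Z_2+Z_3,\ Z_3+Z_1).$$
By invariance of Haar measure, this has the law of (3) with $q=3$ and off-diagonal correlations $1/2$. The eigenvalues of $\Sigma_0$ are $2,\frac12,\frac12$, and $v_0=\frac12$. Inequality (15) below gives $\lambda_-\to\frac12$ and $\lambda_+\to2$ in probability, so $\kappa\to4$. The same holds for every symmetric regular series with $\theta_p\to\theta\le3/2$.

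### B. Log-Concave Inputs

**Corollary 2.** *For any sequence of grids, the supremum of $\inf_A\kappa$ over all symmetric log-concave densities on $\mathbb R^p$ tends to $4$ as $p\to\infty$.*

*Proof.* Chen and Klartag [10] prove that $\operatorname{Var}|W|^2\le8p$ for isotropic log-concave $W$, so $\theta_p\le4$. Any sequence of such laws has a subsequence along which $\theta_p$ converges. Theorem 2 applies along it, since its proof uses neither stationarity nor consecutive values of $p$. As $\Psi\le4$ on $[0,4]$, the upper limit is at most $4$. For the uniform law on a ball, the end of Appendix B shows that $\kappa\ge4-20/p$ for every front end. ∎

## V. Conclusion

For single-layer KANs on long, symmetric, regular windows, the best worst-case condition number available from linear preprocessing is $\Psi(\theta)$. Decorrelation attains it when the whitened energy has at least half its Gaussian variance. Below that threshold, the optimal inputs are correlated. We have not determined the optimal $\kappa$ when the skewness index stays positive, nor treated deeper networks.

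## Appendix A. Proof of Proposition 1

*Case 1.* We have $W^\top SW=X^\top S'X$ with $\|S'\|_F\le C\|S\|_F$. For even $n$, expand the $n$-th central moment of this form in cumulants. The result is a sum over the partitions of $\{1,\dots,2n\}$ that have no singleton and no class $\{2i-1,2i\}$. Each term is a sum over times $t_1,\dots,t_{2n}$ of $\prod_iS'_{t_{2i-1}t_{2i}}$, multiplied by one cumulant for each class.

Fix the time differences within each class. One free time per class remains, and it occurs in at least two of the $n$ factors $S'$. Each factor has $\ell^2$ norm at most $\|S'\|_F$ in its free times. Summing out the free times one at a time by Cauchy–Schwarz bounds the sum of absolute values by $\|S'\|_F^n$. Summing the cumulants over the differences proves (A). This argument needs only that the cumulants are dominated by summable functions of the time differences.

Since $\det R\le1$, the density of $W$ is also at most $C^p$. Hence $\mathbb P(|W-W'|\le\delta\sqrt p)\le(C'\delta)^p$, which gives (B).

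*Case 2.* We use three known facts about isotropic log-concave $W$. First, $\operatorname{Var}(W^\top SW)\le8\|S\|_F^2$ [11, Theorem 1.2]. Second, the $L^n$ norm of a quadratic polynomial in $W$ is at most $C_n$ times its $L^2$ norm [12]. These give (A). Third, the density of $W$ is at most $C^p$ for a universal $C$ [13], which gives (B) as above. ∎

## Appendix B. Proof of Theorem 1

### A. The Series

Choose an integer $\ell>\max(3,\theta)$. Let $\xi\in\mathbb R^\ell$ be rotation invariant, with $|\xi|^2$ gamma distributed with mean $\ell$ and variance $2\theta\ell$. For $\theta=0$, take $|\xi|^2=\ell$. Concatenate independent copies of $\xi$ and shift the sequence by an independent uniform offset in $\{0,\dots,\ell-1\}$. This gives a symmetric stationary white noise $(e_t)$. Let $(x_t)$ solve the given AR($N$) recursion driven by $(e_t)$. It has the prescribed autocorrelation.

By rotation invariance, the fourth cumulants of $\xi$ are
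$$\frac{2(\theta-1)}{\ell+2}\,(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}).$$
For a symmetric finite-rank operator $S$ on $\ell^2(\mathbb Z)$, let $S_i$ be its diagonal block on the $i$-th copy of $\xi$. The conditional mean of $e^\top Se$ does not depend on the offset. Therefore
$$\operatorname{Var}(e^\top Se)=2\operatorname{tr}S^2+2(\theta-1)\,\mathbb E\,\Xi(S),\qquad \Xi(S)=\sum_i\frac{(\operatorname{tr}S_i)^2+2\operatorname{tr}S_i^2}{\ell+2},\tag{5}$$
where the expectation is over the offset.

Let the window occupy times $1,\dots,p$, and write $X=Ge$. Let $P$ be the orthogonal projection onto the row space of $G$, so that $|W|^2=e^\top Pe$. This space has dimension $p$. By the recursion, it contains the coordinate vectors of the times $N<t\le p$. Thus $P$ is the coordinate projection on these times plus a projection of rank $N$. The first part contributes a quadratic form of variance $2\theta p+O(1)$, and the second a form of variance $O(1)$. Hence $\theta_p\to\theta$.

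Given the offset, the cumulants of $(x_t)$ are dominated by summable functions of the time differences, and its covariance is unchanged. Appendix A therefore gives (A).

For (B), note that $|W-W'|^2\ge c\sum_{N<t\le p}(e_t-e'_t)^2$. Condition on $e'$ and on the offset, and keep one coordinate from each complete copy of $\xi$. These $p'\ge(p-N)/\ell-2$ coordinates are independent. They have bounded densities, because $\ell\ge3$ and $\mathbb E|\xi|^{-1}<\infty$. So the conditional probability that $|W-W'|\le\delta\sqrt p$ is at most $(C\delta)^{p'}$, and (B) follows.

### B. The Energy Mode

Write $Y=Be$ and $S=B^\top B$. Then
$$\textstyle\sum_jY_j^2=e^\top Se,\qquad \operatorname{tr}S=p,\qquad\operatorname{tr}S^2=p(1+v),\qquad S\preceq\|\Sigma\|P.$$
The last relation shows that the diagonal of $S$ has total mass at most $N\|\Sigma\|$ outside the window. The blocks that meet the window have total length at most $p+2\ell$. Assume $\|\Sigma\|\le\sqrt p$ and $p$ large. Using $\operatorname{tr}S_i^2\ge(\operatorname{tr}S_i)^2/\ell$ and Cauchy–Schwarz,
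$$\Xi(S)\ge\sum_i\frac{(\operatorname{tr}S_i)^2}{\ell}\ge\frac{(p-N\|\Sigma\|)^2}{p+2\ell}\ge p(1-\Delta),\qquad\Delta=\frac{2(N\|\Sigma\|+\ell)}p.\tag{6}$$

Put $\eta=3/(\ell+2)$. A rank-one projection has $0\le\Xi\le\eta$. By (5), each $\operatorname{Var}Y_j^2$ therefore lies between $2$ and $2+2(\theta-1)\eta$. Taking $f_j(y)=y^2$ in (1) gives
$$(1-\eta)\lambda_-\le\theta+v+\Delta\qquad(\theta\le1),\tag{7}$$
$$(1+\theta\eta)\lambda_+\ge\theta(1-\Delta)\qquad(\theta\ge1).\tag{8}$$
Take $\ell$ large and then $p$ large. Since $\lambda_-\le1\le\lambda_+$, the first two inequalities in (2) follow for every $\theta$.

The eigenvalues $\sigma$ of $\Sigma$ have mean $1$ and variance $v$. Averaging $(\sigma-\lambda_-)(\lambda_+-\sigma)\ge0$ gives the Bhatia–Davis inequality [14]
$$v\le(1-\lambda_-)(\lambda_+-1).$$
Substituting it in the second inequality of (2) gives the third.

### C. The Condition Number

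We always have $\kappa\ge\lambda_+\ge\|\Sigma\|$. This settles the case $\|\Sigma\|>\sqrt p$, and with (2) it settles the case $\theta\ge1$.

Otherwise we may assume $\theta'=\theta+\varepsilon<1$ and $\lambda_->0$. By (2), $\lambda_-<1$ and
$$\kappa\ge\max\left\{\frac1{\lambda_-},\ \frac{1-\theta'}{\lambda_-(1-\lambda_-)}\right\}.$$
The second entry is at least $4(1-\theta')$. Suppose $\theta'\ge1/2$. If $\lambda_-\le\theta'$, the first entry is at least $1/\theta'$. If $\lambda_->\theta'$, then $\lambda_-(1-\lambda_-)\le\theta'(1-\theta')$, and the second entry is at least $1/\theta'$. Thus $\kappa\ge\Psi(\theta')$. Since $\Psi$ is continuous, starting from a smaller $\varepsilon$ completes the proof. ∎

For the isotropic uniform law on a ball in $\mathbb R^p$, direct integration gives $\theta_p=2/(p+4)$. Formula (5) applies with a single block of length $\ell=p$, and (6) holds for every front end with $\Delta=0$. The same steps give $\kappa\ge4(1-\theta_p-\eta)\ge4-20/p$.

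## Appendix C. Proof of Proposition 2

Constants may depend on $k$, $L$, $\Sigma_0$ and the $C_n$, but not on $p$ or the grid. Write $Y_j=\langle a_j,W\rangle$ with $a_j=V^\top\Sigma^{1/2}\mathbf e_j$, so that $\langle a_i,a_j\rangle=\Sigma_{ij}$. Let $\omega$ be uniform on the unit sphere, and let $g\sim N(0,I/p)$.

### A. Cumulant Tensors

Let $K_3$ and $K_4$ be the third and fourth cumulant tensors of $W$. We write $K_n(x)$ for $K_n(x,\dots,x)$, and use square brackets when pairs of indices are contracted with matrices. For symmetric $S,S'$,
$$K_3[S,y]=\operatorname{Cov}(W^\top SW,\langle y,W\rangle),\qquad K_4[S,S']=\operatorname{Cov}(W^\top SW,W^\top S'W)-2\operatorname{tr}SS'.$$
In particular $K_3[I,y]=\langle m,y\rangle$ and $K_4[I,I]=2p(\theta_p-1)$. By (A), for all matrices,
$$|K_3[S,y]|\le C\|S\|_F|y|,\qquad|K_4[S,S']|\le C\|S\|_F\|S'\|_F.\tag{9}$$

By the Hermite expansion, the $L^2$ norm of $K_n(g)$ is at most $Cp^{-n/2}$ times the sum of the Frobenius norms of $K_n$ and its repeated traces. By (9), this sum is $O(\sqrt p)$ for $K_3$ and $O(p)$ for $K_4$. For unit $y$, the tensor $K_4(\cdot,\cdot,\cdot,y)$ obeys the same bound in (9) as $K_3$. Thus
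$$\|K_3(g)\|_{L^2}+\|K_4(g)\|_{L^2}\le C/p,\qquad\|K_4(g,g,g,y)\|_{L^2}\le C|y|/p.\tag{10}$$
Gaussian hypercontractivity extends the first bound to every fixed moment. Writing $g=|g|\omega$ with independent factors transfers it to $\omega$. By polarization,
$$K_n(V^\top y_1,\dots,V^\top y_n)=O(1/p)\quad\text{in every fixed moment},\tag{11}$$
uniformly over unit vectors $y_1,\dots,y_n$, for $n=3,4$. The same is true of $\langle m,\omega\rangle/p$.

For $i,j$ in different blocks of $\Sigma$, define
$$M^{21}_{ij}=K_3(a_i,a_i,a_j),\qquad M^{22}_{ij}=K_4(a_i,a_i,a_j,a_j),\qquad M^{31}_{ij}=K_4(a_i,a_i,a_i,a_j).$$
Set all other entries to zero.

**Lemma 1.** *Each of the matrices*
$$M^{21}-\tfrac1p\mathbf 1(\Sigma^{1/2}Vm)^\top,\qquad M^{22}-2(\theta_p-1)uu^\top,\qquad M^{31}$$
*tends to zero in operator norm, in probability.*

*Proof.* Let $Q$ be one of the three. Off the diagonal blocks, $Q_{ij}=h(a_i,a_j)$, where $h(x,y)$ is respectively
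$$K_3(x,x,y)-\frac{\langle m,y\rangle}p,\qquad K_4(x,x,y,y)-\frac{K_4[I,I]}{p^2},\qquad K_4(x,x,x,y).$$

Regard $h$ as an integral operator on $L^2$ of the law of $g$. For a unit function $\phi$, write
$$\mathbb E[\phi(g)gg^\top]=\phi_0I/p+S_\phi,\qquad \phi_0=\mathbb E\phi(g),\qquad y_\phi=\mathbb E[\phi(g)g].$$
Bessel's inequality gives $|\phi_0|\le1$, $\|S_\phi\|_F\le\sqrt2/p$ and $|y_\phi|\le p^{-1/2}$. In the three cases, $\langle\phi,h\phi'\rangle$ equals
$$K_3[S_\phi,y_{\phi'}],\qquad \tfrac{\phi_0}pK_4[I,S_{\phi'}]+\tfrac{\phi'_0}pK_4[S_\phi,I]+K_4[S_\phi,S_{\phi'}],\qquad\mathbb E\big[\phi(g)K_4(g,g,g,y_{\phi'})\big].$$
By (9) and (10), $\|h\|_{\rm op}=O(p^{-3/2})$.

Now use
$$\mathbb E\|Q\|^4\le\sum_{j_1,\dots,j_4}\mathbb E\,Q_{j_1j_2}Q_{j_3j_2}Q_{j_3j_4}Q_{j_1j_4}.$$
There are $O(p^3)$ terms with two indices in the same block. By (11) they contribute $O(1/p)$. In each remaining term, the four vectors $a_{j_i}$ form a uniformly random orthonormal frame $\omega_1,\dots,\omega_4$.

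Realize this frame by Gram–Schmidt from independent copies $g_1,\dots,g_4$ of $g$. Then $g_i=\sum_{j\le i}T_{ij}\omega_j$, with $T-I=O(p^{-1/2})$ in every fixed moment. Multilinearity, Hölder's inequality and (11) give
$$h(g_i,g_j)-h(\omega_i,\omega_j)=O(p^{-3/2})\quad\text{in }L^4.$$
In particular $\|h\|_{\rm HS}=O(1/p)$. Each remaining term is therefore
$$\operatorname{tr}(hh^*)^2+O(p^{-9/2})\le\|h\|_{\rm op}^2\|h\|_{\rm HS}^2+O(p^{-9/2})=O(p^{-9/2}).$$
Hence $\mathbb E\|Q\|^4=O(p^{-1/2})$. ∎

### B. Characteristic Functions

Let $\chi(y)=\mathbb E\,e^{\mathrm i\langle y,W\rangle}$, and define the Edgeworth error
$$E(r)=\chi(r\omega)-e^{-r^2/2}\left[1+\frac{(\mathrm ir)^3}6K_3(\omega)+\frac{(\mathrm ir)^4}{24}K_4(\omega)\right].$$

**Lemma 2.** $\displaystyle\int_0^\infty\mathbb E_\omega|E(r)|^2(1+r)^2\,dr\le Cp^{-9/4}.$

*Proof.* Put $\Phi(\tau)=\mathbb E\cos(\sqrt{p\tau}\,\omega_1)$ for $\tau\ge0$, where $\omega_1$ now denotes the first coordinate of $\omega$. For fixed $n$ and large $p$,
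$$|\Phi^{(n)}(\tau)|\le1,\qquad \big|\Phi^{(n)}(\tau)-(-\tfrac12)^ne^{-\tau/2}\big|\le\frac{C(1+\tau)^2}p,\qquad|\Phi(\tau)|\le C\tau^{-n/2}.\tag{12}$$

For the first bound, let $\Phi_d$ be the same function with $\omega$ uniform on the sphere of $\mathbb R^d$. Its power series gives $\Phi_d'=-\frac p{2d}\Phi_{d+2}$, and $|\Phi_d|\le1$. For the second, use $e^{-\tau/2}=\mathbb E\,\Phi(\tau\zeta)$ with $\zeta=|g|^2$. Differentiate $n$ times in $\tau$, and expand $\zeta^n\Phi^{(n)}(\tau\zeta)$ to second order about $\zeta=\mathbb E\zeta=1$. For the third, integrate by parts $n$ times against the density $c_p(1-y^2/p)_+^{(p-3)/2}$ of $\sqrt p\,\omega_1$. Its $n$-th derivative is bounded in $L^1$ uniformly in large $p$.

Let $\nu$ be the law of $W$ minus the standard Gaussian law. It annihilates polynomials of degree at most two. Put
$$D(r)=\int e^{\mathrm ir\langle\omega,x\rangle}d\nu(x),\qquad\psi_d(r)=r^de^{-r^2/2},$$
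$$\mathcal L_rF=F(r)-\tfrac16\psi_3(r)F'''(0)-\tfrac1{24}\psi_4(r)F''''(0).$$
Then $E(r)=\mathcal L_rD$ and $\mathcal L_r\psi_3=\mathcal L_r\psi_4=0$. Consequently $\mathbb E|E(r)|^2=(\mathcal L_r\otimes\mathcal L_r)\Gamma$, where
$$\Gamma(r,s)=\mathbb E\,D(r)\overline{D(s)}=\iint\Phi(r^2+s^2+w)\,d\nu(x)\,d\nu(x'),$$
$$w=r^2\alpha+s^2\alpha'-2rs\beta,\qquad\alpha=\frac{|x|^2}p-1,\quad\alpha'=\frac{|x'|^2}p-1,\quad\beta=\frac{\langle x,x'\rangle}p.$$
Apply (A) to the identity and to rank-one matrices. It shows that $\rho=|\alpha|+|\alpha'|+|\beta|$ is $O(p^{-1/2})$ in every fixed moment under $|\nu|\otimes|\nu|$.

Expand $\Phi$ about $r^2+s^2$ through order $w^4$, with remainder
$$\frac{w^5}{24}\int_0^1(1-t)^4\,\Phi^{(5)}(r^2+s^2+tw)\,dt.$$
The argument is nonnegative, since $r^2+s^2+w=|rx-sx'|^2/p$. Any derivative of this remainder of order at most four in each of $r,s\ge0$ is bounded by $C(1+r+s)^{18}\rho^5(1+\rho)^8$. Its integral is at most $C(1+r+s)^{18}p^{-5/2}$.

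The Taylor polynomial is a combination of terms
$$r^ds^{d'}\,\Phi^{(n)}(r^2+s^2)\iint\alpha^i\alpha'^j\beta^l\,d\nu\,d\nu,\qquad n=i+j+l\le4,\quad d=2i+l,\quad d'=2j+l.$$
The integrand has degree $d$ in $x$ and $d'$ in $x'$, so the integral vanishes unless $d,d'\ge3$. In that case $n\ge3$, so the integral is $O(p^{-3/2})$. Also $\min(d,d')\in\{3,4\}$, because $d+d'\le8$.

Replace $\Phi^{(n)}$ by the exponential in (12). The error, with the same derivatives as before, is at most $C(1+r+s)^{20}p^{-5/2}$. What is left is a multiple of $\psi_d(r)\psi_{d'}(s)$, which $\mathcal L_r\otimes\mathcal L_r$ annihilates. Therefore
$$\mathbb E|E(r)|^2\le C(1+r)^{20}p^{-5/2}.$$
The range $r\le p^{1/100}$ thus contributes $O(p^{23/100-5/2})=O(p^{-9/4})$.

For larger $r$, (12) and (B) give
$$\mathbb E|\chi(r\omega)|^2=\mathbb E\,\Phi(r^2|W-W'|^2/p)\le Cr^{-300}.$$
The other terms of $E(r)$ have Gaussian decay and, by (9), bounded coefficients. This range also contributes $O(p^{-9/4})$. ∎

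### C. From Densities to Splines

Let $\varphi$ be the standard normal density. For $i,j$ in different blocks, define
$$\tilde\pi_{ij}(y,y')=\varphi(y)\varphi(y')\left[1+\sum_{n=3}^4\sum_{d=0}^n\frac{K_n(a_i^{\otimes d},a_j^{\otimes(n-d)})}{\sqrt{d!\,(n-d)!}}H_d(y)H_{n-d}(y')\right].$$
For $i\ne j$ in the same block, let $\tilde\pi_{ij}$ be the standard bivariate normal density with correlation $\Sigma_{ij}$.

Every fixed combination $sa_i+s'a_j$ is uniform on a sphere. Lemma 2, Fourier inversion and Plancherel's theorem in polar coordinates therefore show that $Y_j$ and $(Y_i,Y_j)$ have densities $\pi_j$ and $\pi_{ij}$ for almost every $V$. Put
$$\delta_j=\|\pi_j-\varphi\|_\infty,\qquad\delta_{ij}=\|\pi_{ij}-\tilde\pi_{ij}\|_{L^2(\mathbb R^2)}.$$
For different blocks, Lemma 2 gives $\mathbb E\delta_{ij}^2\le Cp^{-9/4}$. For the $O(p)$ pairs within blocks, Lemma 2 and (11) give $\mathbb E\delta_{ij}^2\le Cp^{-2}$. They also give $\mathbb E\delta_j^2\le Cp^{-2}$, by Cauchy–Schwarz with the weight $(1+r)^2$. By Markov's inequality, with probability tending to one,
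$$\sum_j\delta_j^2+\sum_{i\ne j}\delta_{ij}^2\le p^{-1/5}.\tag{13}$$
This event does not involve the grid. We work on it from now on.

Let $\|f\|$ be the norm of $L^2(\varphi)$. Subtract constants so that $\int f_j\varphi=0$, and normalize so that $\|c\|^2=\sum_j\|f_j\|^2=1$. The density $\varphi$ is bounded below on $[-L,L]$, and all norms on polynomials of degree at most $k$ are equivalent. Hence every spline, on every grid, satisfies
$$|f(y)|\le C|y|^k\|f\|\quad(|y|>L),\qquad\int_{-t}^tf^2\le Ct^{2k+1}\|f\|^2\quad(t\ge L).\tag{14}$$

Choose $t$ with $t^{2k+1}=p^{1/20}$. By (A), each fixed moment of $Y_j$ is bounded uniformly in $V$ and $j$. So $\mathbb E[f(Y_j)^2;|Y_j|>t]\le Cp^{-4}\|f\|^2$, and likewise under $\varphi$. Splitting integrals at $\pm t$ gives
$$\big|\mathbb Ef_j(Y_j)^2-\|f_j\|^2\big|\le C(p^{1/20}\delta_j+p^{-2})\|f_j\|^2,\qquad|\mathbb Ef_j(Y_j)|\le C(p^{1/20}\delta_j+p^{-2})\|f_j\|.$$
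With (13), these prove the first assertion of the proposition. They also give $\sum_j\mathbb Ef_j(Y_j)=o(1)$.

For $i\ne j$, use (14) and Cauchy–Schwarz inside $[-t,t]^2$. Outside the square, use Cauchy–Schwarz with the marginal bounds just proved, and the Gaussian decay of $\tilde\pi_{ij}$. This gives
$$\left|\mathbb Ef_i(Y_i)f_j(Y_j)-\iint f_i(y)f_j(y')\,\tilde\pi_{ij}\right|\le C(p^{1/20}\delta_{ij}+p^{-2})\|f_i\|\|f_j\|.$$
By (13), these errors sum to $O(p^{-1/20})$.

By Mehler's formula, the diagonal terms and the pairs within blocks contribute $\sum_dc_d^\top\Sigma^{\circ d}c_d$. The pairs in different blocks contribute
$$\sqrt2\,c_2^\top M^{21}c_1+\tfrac12\,c_2^\top M^{22}c_2+\sqrt{2/3}\;c_3^\top M^{31}c_1.$$
Lemma 1 turns this into the remaining terms of (4), with $z=Vm/|m|$, or with any unit $z$ if $m=0$. ∎

## Appendix D. Proof of Theorem 2

Let $a_0\le1\le b_0$ be the extreme eigenvalues of $\Sigma_0$. Multiply $\Sigma-a_0I$ and $b_0I-\Sigma$ entrywise by $\Sigma^{\circ(d-1)}$. As in [5], the Schur product theorem shows that every $\Sigma^{\circ d}$ has its spectrum in $[a_0,b_0]$.

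The unit vector $u'$ that is constant on the complete blocks and zero elsewhere satisfies $\Sigma^{\circ2}u'=(1+v_0)u'$ and $|u-u'|\to0$. So, up to $o(1)$, adding a bounded multiple of $uu^\top$ to $\Sigma^{\circ2}$ moves only this one eigenvalue.

*Part 1.* Let all off-diagonal entries of $\Sigma_0$ equal $\eta\in(0,1)$. Then $a_0=1-\eta$ and $v_0=(q-1)\eta^2$. The cross term in (4) is at most
$$\eta\,c_1^\top\Sigma c_1+\eta^{-1}\gamma_p^2(u^\top c_2)^2$$
in absolute value. Choose $q$ with $v_0\ge1+\eta^{-1}\limsup\gamma_p^2$. The moved eigenvalue is then $v_0+\theta_p-\gamma_p^2/\eta\ge1-o(1)$. Hence $\lambda_-\ge(1-\eta)^2-o(1)$, and it suffices to take $\eta$ small.

*Part 2.* The cross term is now $o(1)\|c\|^2$, and (4) gives
$$\lambda_-\ge\min(a_0,\theta+v_0)-o(1),\qquad\lambda_+\le\max(b_0,\theta+v_0)+o(1).\tag{15}$$
If $\theta\ge a$, take $\Sigma_0=(1)$.

If $\theta<a$, the hypotheses force $a<1$, and $b_*=(1-\theta)/(1-a)$ lies in $(1,b]$. Let $q$ be a power of two, and let $\Pi$ project onto the span of $q'<q$ columns of a Hadamard matrix of order $q$. The diagonal entries of $\Pi$ equal $q'/q$. Hence
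$$\Sigma_0=aI+(1-a)\frac q{q'}\Pi$$
is a correlation matrix, with eigenvalues $a$ and $b_0=a+(1-a)q/q'$. The diagonal of the identity $(\Sigma_0-aI)(\Sigma_0-b_0I)=0$ shows that all rows have the same length, with $v_0=(1-a)(b_0-1)$.

Choose $q'/q$ so that $|b_0-b_*|<\varepsilon/2$. Then $\theta+v_0=a+(1-a)(b_0-b_*)$ is within $\varepsilon/2$ of $a$, and (15) proves the claim.

*Part 3.* Apply Part 2 with a smaller $\varepsilon$. Take $(a,b)=(\frac12,2-2\theta)$ for $\theta\le\frac12$, take $(a,b)=(\theta,1)$ for $\frac12\le\theta\le1$, and take $(a,b)=(1,\theta)$ for $\theta\ge1$. In each case $b/a=\Psi(\theta)$. ∎
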